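# THE SIZE OF THE DELAYING EFFECT FOR SINGULAR GAPS OF FINITE MARKOV KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2002 Miclo proved that the singular gap of a sufficiently large fixed power of a generalized Metropolis kernel gives the correct exponential rate of its relaxation time at low temperature. We determine how far this can be sharpened. For irreducible kernels on at most $N$ points whose relaxation time is finite and at least $n$, and for $n\ge C_0N$ with $C_0$ universal, the estimate deduced from the $n$th power is too large, in the worst case, by a factor of exact order $N+N^{11/3}n^{-5/3}$. Thus the worst-case loss reaches its final order $N$ after a number of iterations of order $N^{8/5}$. The lower bound is attained by generalized Metropolis algorithms at low temperature.

*AMS subject classifications.* Primary 60J10; secondary 15A18, 37A25.

*Key words and phrases.* Delaying effect, singular gap, relaxation time, almost periodicity, pseudo-spectral gap.

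## 1. Introduction.

Let $P$ be an irreducible Markov kernel on a finite set $S$ with at least two points, and let $\mu$ be its invariant probability. We write $\|\cdot\|_0$ for the operator norm on the centered functions of the complex space $\mathbb L^2(\mu)$. The singular gap of $P^n$ and the relaxation time of $P$ are
$$\lambda_n=1-\|P^n\|_0^2,\qquad \tau=\inf\{t\ge1:\|P^t\|_0\le 1/2\}.$$
Thus $\lambda_n$ is the spectral gap of $P^nP^{n*}$. Submultiplicativity gives the standard estimate, in the spirit of Fill [6],
$$\tau\le 3n/\lambda_n.\tag{1}$$

A generalized Metropolis algorithm is a family $(P_\beta)_{\beta\ge0}$ of such kernels for which the limits $-\lim_{\beta\to\infty}\beta^{-1}\ln P_\beta(x,y)$ exist, the finite ones forming an irreducible graph. Catoni [3] identified the critical exponential rate $H_3$ of its relaxation. Miclo [9, Proposition 3.1, Lemma 4.1 and Theorem 4.3] showed that $H_3$ is the rate of $\tau$, and also that of $1/\lambda_n$ for every large enough fixed $n$. In his terminology there is no strong delaying effect: (1) is exact on the logarithmic scale.

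We measure the delay which remains on finer scales. For integers $n\ge N\ge2$, put
$$M=\frac nN,\qquad K=K(N,n)=N+\frac{N^2}{M^{5/3}}=N+\frac{N^{11/3}}{n^{5/3}}.$$

**THEOREM 1.1.** *There are universal constants $c,C,C_0>0$ with the following properties.*

(a) *For all $n\ge N\ge2$, there is a generalized Metropolis algorithm on at most $N$ points such that, for all large $\beta$, the kernel $P_\beta$ satisfies $n<\tau<\infty$, $\lambda_n\le1/2$ and*
$$n/\lambda_n\ \ge\ c\,K(N,n)\,\tau .$$

(b) *If $n\ge C_0N$, every irreducible kernel on at most $N$ points with $n\le\tau<\infty$ satisfies*
$$n/\lambda_n\ \le\ C\,K(N,n)\,\tau .$$

So the worst loss in (1) is of order $N^2$ when $n$ is a large constant multiple of $N$. It decreases like $n^{-5/3}$ until $n$ reaches $N^{8/5}$, and then stays of order $N$.

The theorem also determines the error made by truncating the pseudo-spectral gap $\gamma_{\rm ps}=\sup_{k\ge1}\lambda_k/k$ of Paulin [11]. Write $\gamma_{{\rm ps},n}=\max_{1\le k\le n}\lambda_k/k$.

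**COROLLARY 1.2.** *For $n\ge C_0N$, the supremum of $\gamma_{\rm ps}/\gamma_{{\rm ps},n}$ over the irreducible aperiodic kernels on at most $N$ points equals $K(N,n)$ up to universal factors.*

Besides [9], the closest results are the following. For aperiodic $P$ one has $\lambda_{N-1}>0$, by Pták's theorem on contractions [12] or by the bound on the chainable index in [2]. Coles and Pavlov [4] use the latter to bound the mixing rate in terms of the smallest positive entry of the matrix; Theorem 1.1 does not involve the size of the entries. Wolfer and Kontorovich [13] use the additive truncation error $1/n$ for $\gamma_{\rm ps}$, which gives relative information only when $n$ is at least of order $\tau$. In continuous time, Eberle and Lörler [5] characterize the relaxation time through a different object, the singular value gap of the generator of two independent copies.

The exponent comes from the following trade-off. A chain can lose its phase by passing between two cycles whose frequencies differ by about $N^{-2}$. A sudden passage causes a squared prediction error of order $M^2/N^2$ at horizon $n$. Announcing the passage by a clock with $L$ stages divides this error by $L$. But each stage has only about $N/L$ points, so it keeps the phase imperfectly, at a cost $ML^2/N^2$. The best choice is $L\approx M^{1/3}$, and part (b) says that no other mechanism does better.

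Several ingredients are borrowed. The clock is a discrete version of the Erlang clock, whose optimality in continuous time is due to Aldous and Shepp [1]. Gaining a factor $N$ from the fact that a function takes at most $N$ values is the idea of Miclo's Cheeger inequality [8]. Our use of periodic sequences is inspired by the theorems of Morse and Hedlund [10] and of Fine and Wilf [7]. None of these results is needed in the proofs.

Section 2 contains the examples. Section 3 reduces part (b) to a statement about a single trajectory, which is proved in Section 4. Throughout, $e(x)=\exp(2\pi ix)$, and $(X_t)_{t\ge0}$ is the stationary chain, with filtration $(\mathcal F_t)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants.

## 2. Rings and clocks.

We prove Theorem 1.1(a) with two examples, one for each term of $K$. Here $N$ and $n$ are fixed, $\zeta=e^{-\beta}/2$, and all estimates are meant for $\beta$ large enough.

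Two general bounds will be used. Since $P^nf(X_0)$ is the best predictor of $f(X_n)$ given $X_0$, all functions $f,g$ satisfy
$$\lambda_n\operatorname{Var}_\mu(f)\le\|f\|^2-\|P^nf\|^2\le\mathbb E|f(X_n)-g(X_0)|^2.\tag{2}$$
Next, let $a(P)=\min_{x,y}\sum_zP(x,z)\wedge P(y,z)$ be Dobrushin's coefficient. The operator $P^t-\mu$ has norm at most $2$ on $\mathbb L^1(\mu)$ and at most $2(1-a(P^t))$ on $\mathbb L^\infty(\mu)$. Interpolation and the submultiplicativity of $1-a$ give
$$\tau\le 4t/a(P^t).\tag{3}$$

**PROPOSITION 2.1.** *Theorem 1.1(a) holds with $N$ in place of $K$.*

PROOF. Let $J=\lfloor N/2\rfloor$ and $S=\mathbb Z/2J\mathbb Z$. The chain jumps from $x$ to $x+1$ with probability $\zeta^2$ if $x\in\{0,J\}$, and with probability $\zeta$ for the other $x$. Otherwise it stays at $x$. All edges $(x,x+1)$ carry the same stationary flow, which is at most $\zeta^2$. So the number $\nu$ of jumps in $n$ steps satisfies
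$$\mathbb E\nu^2\le(1+2n\zeta)\,\mathbb E\nu\lesssim nJ\zeta^2.$$
The function $f(x)=e(x/(2J))$ is centered, by symmetry. Hence (2) with $g=f$ gives $\lambda_n\lesssim n\zeta^2/J$. In particular $\lambda_n\le1/2$, which implies $\tau>n$.

Let $t=\lceil\zeta^{-2}\rceil$. From any point, with probability bounded below, the chain reaches $0$ by time $t$ and then stays there until time $t$. By (3), $\tau\lesssim\zeta^{-2}$, so $n/\lambda_n\gtrsim J\tau$. $\square$

This suffices when $N$ is bounded or $M>N^{3/5}$, since then $K\lesssim N$. The next result covers the remaining cases.

**PROPOSITION 2.2.** *If $N$ exceeds a universal constant and $1\le M\le N^{3/5}$, Theorem 1.1(a) holds with $N^2M^{-5/3}$ in place of $K$.*

PROOF. Put $L=\lceil M^{1/3}\rceil$, $\ell=\lfloor N/(7L)\rfloor\ge2$ and $\rho=L\ell/n$. For $i=0,1$, let
$$k_i=L+i,\qquad p_i=k_i\ell+1,\qquad\omega_i=k_i/p_i .$$
Then $p_i\asymp N$ and $k_1p_0-k_0p_1=1$. So $p_0$ and $p_1$ are coprime, and $\omega_1-\omega_0=1/(p_0p_1)$.

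The state space has two sides. Side $i$ consists of a *ring*, with points $(i,j)$ for $0\le j<p_i$, and a *clock*, with points $(i,r,j)$ for $1\le r\le L$ and $0\le j<\ell$. We call $r$ the stage. There are $(4L+1)\ell+2\le N$ points. Each step increases $j$ by one, with three exceptions.

- From $(i,p_i-1)$, the chain goes to $(i,1,0)$ with probability $\zeta$, and otherwise to $(i,0)$.
- At $(i,r,0)$, it stays with probability $1/(k_i+1)$, and otherwise goes to $(i,r,1)$.
- From $(i,r,\ell-1)$, it returns to $(i,r,0)$ with probability $1-\rho$. With probability $\rho$ it goes to $(i,r+1,0)$ if $r<L$, and to the ring point $(1-i,0)$ if $r=L$.

This is a generalized Metropolis algorithm. Let $\Phi$ be the stationary flow from either ring into its clock. The balance equations give mass $\Phi/\zeta$ to each ring point, $(1+1/k_i)\Phi/\rho$ to each $(i,r,0)$, and $\Phi/\rho$ to every other clock point. Thus $\Phi\lesssim\zeta/N$, and the clocks have total mass at most $4n\Phi$.

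The time spent in a stage is the sum of a geometric number of tours. Whatever the starting point, its second moment is $O(\ell^2/\rho^2)=O(n^2/L^2)$. The stages are independent, so the time $\sigma$ needed to leave a clock satisfies
$$\operatorname{Var}(\sigma)\lesssim n^2/L\ \text{ from any point of the clock},\qquad \mathbb E\sigma\ge L\ell/\rho=n\ \text{ from its entrance}.\tag{4}$$

*The singular gap.* Let $f=e(\varphi)$, where
$$\varphi(i,j)=j\omega_i,\qquad\varphi(i,r,0)=0,\qquad\varphi(i,r,j)=(j+1/k_i)\omega_i\quad(j\ge1).$$
As $f$ sums to zero on each ring, $\operatorname{Var}_\mu(f)\to1$. Both $p_i\omega_i$ and $(\ell+1/k_i)\omega_i$ are integers. Hence, when $X_t$ is on side $i$,
$$\varphi(X_{t+1})-\varphi(X_t)\equiv\omega_i+\xi_t\pmod 1.$$
Here $\xi_t=0$ unless $X_t$ is of the form $(i,r,0)$. In that case $\xi_t=-\omega_i$ if the chain stays, and $\xi_t=\omega_i/k_i$ if it moves. The $\xi_t$ are martingale differences, with conditional variance $\omega_i^2/k_i\le1/(L\ell^2)$ at these $2L$ points. Therefore
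$$\mathbb E\Big(\sum_{t<n}\xi_t\Big)^2\le n\cdot2L\cdot\frac{2\Phi}{\rho}\cdot\frac1{L\ell^2}\lesssim n\Phi\,\frac{ML^2}{N^2}.\tag{5}$$

Let $\Theta$ be the number of times $t<n$ at which $X_t$ is not on the side of $X_0$. If $X_0$ is on side $i$, then
$$\varphi(X_n)\equiv\varphi(X_0)+n\omega_i+\frac{(-1)^i\Theta}{p_0p_1}+\sum_{t<n}\xi_t\pmod1.\tag{6}$$
If $X_0$ is in a clock, then $\Theta=(n-\sigma)_+$ outside an event of conditional probability at most $n\zeta$. So $\operatorname{Var}(\Theta\mid X_0)\lesssim n^2/L$.

If $X_0$ is in a ring, then $\Theta=0$ unless a clock is entered during the first $n$ steps, an event of stationary probability at most $2n\Phi$. In that case $\Theta\le(n-\sigma)_+$, where $\sigma$ is the duration of this first passage through a clock. By (4), $\mathbb E(n-\sigma)_+^2\le\operatorname{Var}(\sigma)\lesssim n^2/L$. Altogether,
$$\mathbb E\operatorname{Var}(\Theta\mid X_0)\lesssim n\Phi\,n^2/L .$$

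In (2), take the predictor obtained from (6) by deleting the $\xi_t$ and replacing $\Theta$ with $\mathbb E[\Theta\mid X_0]$. Together with (5), this gives
$$\lambda_n\lesssim\frac{n\Phi}{N^2}\Big(ML^2+\frac{M^2}L\Big)\lesssim\frac{n\zeta M^{5/3}}{N^3}.\tag{7}$$
In particular $\lambda_n\le1/2$ and $\tau>n$.

*The relaxation time.* Let $t=\lceil N/\zeta\rceil$. The laws of the passage times through the clocks do not depend on $\beta$. So from any point, $(0,0)$ is reached by time $t/4$ with probability bounded below.

The time then needed to reach $(1,0)$ is $\Gamma p_0+\sigma$, where $\Gamma$ is geometric with parameter $\zeta$ and independent of $\sigma$. We have $\sigma\le t/4$ with probability tending to one. Each value of $\Gamma$ in $[1,t/(4p_0)]$ has probability $\gtrsim\zeta$. By coprimality, $\gtrsim t/N^2$ of these values put the arrival time in any prescribed class modulo $p_1$. After its arrival, the chain stays in ring $1$ until time $t$ with probability bounded below.

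Hence $P_\beta^t(x,y)\gtrsim\zeta t/N^2\ge1/N$ for all $x$ and all $y$ in ring $1$. So $a(P_\beta^t)\gtrsim1$, and (3) gives $\tau\lesssim N/\zeta$. Comparison with (7) ends the proof. $\square$

## 3. A predictable observable.

We turn to Theorem 1.1(b). From now on $\varepsilon>0$ is a sufficiently small universal constant, and *the hidden constants do not depend on $\varepsilon$*.

**PROPOSITION 3.1.** *Let $P$ be irreducible on at most $N$ points, let $M\ge\varepsilon^{-2}$, and let $T\ge n$ be an integer. If*
$$\lambda_n\le\gamma:=\frac{\varepsilon^3n}{KT},$$
*then $\tau>T-2N$.*

When $n\le\tau<\infty$, the conclusion fails for $T=2\tau$. Hence $\lambda_n>\varepsilon^3n/(2K\tau)$, which is Theorem 1.1(b).

We work under the hypotheses of the proposition and put $m=\lfloor n/10\rfloor$. The first step is to find an observable $u_0$ which is concentrated near one frequency, and whose forecasts $u_k$ are all controlled by one martingale.

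**LEMMA 3.2.** *There exist $\alpha\in\mathbb R$, functions $(u_k)_{|k|\le4m}$ with $\mu(u_0)=0$ and $\|u_0\|=1$, and a martingale $(Z_t)$ with values in a Hilbert space, such that*
$$\|u_{k+1}-e(\alpha)u_k\|\le4/m\qquad(-4m\le k<4m),\tag{8}$$
$$\mathbb E\|Z_{t+1}-Z_t\|^2\lesssim\varepsilon^3/(KT),\tag{9}$$
$$|u_k(X_t)-u_{k+t-s}(X_s)|\le\|Z_t-Z_s\|\qquad(s,t\ge0,\ \ |k|,\,|k+t-s|\le4m).\tag{10}$$

PROOF. Take a centered $f$ with $\|f\|=1$ and $\|P^nf\|^2\ge1-\gamma\ge1/2$. For $\alpha\in[0,1]$, set
$$Q=\frac1m\sum_{j=0}^{m-1}e(-j\alpha)P^j,\qquad F=Qf,\qquad u_k=P^{4m+k}QF,$$
and let $\mathcal E=\|F\|^2-\|P^{9m}F\|^2$. Parseval's identity in $\alpha$ gives
$$\int_0^1\mathcal E\,d\alpha\le\frac\gamma m,\qquad\int_0^1\|(P-e(\alpha))Q^2f\|^2d\alpha\le\frac2{m^3},\qquad\int_0^1\|u_0\|^2d\alpha\ge\frac1{4m}.$$
The first bound uses $10m\le n$. For the second, $(P-e(\alpha))Q^2$ is a polynomial in $P$ with $2m$ coefficients of modulus $m^{-2}$. For the third, the moduli of the $2m-1$ coefficients of $Q^2$ sum to one. Consequently some $\alpha$ satisfies
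$$\mathcal E/\gamma+m^2\|(P-e(\alpha))Q^2f\|^2<13\|u_0\|^2 .$$
Fix this $\alpha$, and rescale $f$ so that $\|u_0\|=1$. Then (8) holds and $\mathcal E\le13\gamma$.

Let $\xi_{r,i}=P^iF(X_{r+1})-P^{i+1}F(X_r)$ for $0\le i<9m$, and $\xi_{r,i}=0$ for the other $i\in\mathbb Z$. Define a martingale in $\ell^2(\mathbb Z)$ by
$$Z_0=0,\qquad Z_{r+1}-Z_r=m^{-1/2}(\xi_{r,j-r-1})_{j\in\mathbb Z}.$$
Its increments have mean squared norm $\mathcal E/m$, which gives (9). For $s\le t$, $i\ge0$ and $i+t-s\le9m$, telescoping shows that $P^iF(X_t)-P^{i+t-s}F(X_s)$ is the coordinate of index $i+t$ of $\sqrt m\,(Z_t-Z_s)$. Now $u_k$ is a combination of $m$ consecutive functions $P^iF$, with coefficients of modulus $1/m$. So the Cauchy–Schwarz inequality gives (10) for $s\le t$, and the other case follows by exchanging $s$ and $t$. $\square$

Next we read a rational frequency from the beginning of the trajectory. Among the pairs $(s_0,\ell)$ with $0\le s_0<s_0+\ell\le2N$ and $X_{s_0}=X_{s_0+\ell}$, choose one which minimizes
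$$Y=\frac{\|Z_{s_0+\ell}-Z_{s_0}\|}{1/N+\ell/T}.$$
Let $\theta$ be a point of $\ell^{-1}\mathbb Z$ nearest to $\alpha$, ties being always broken by a fixed rule. Let $q\ge1$ be the denominator of $\theta$ in lowest terms, and put
$$R=\min(qN,T),\qquad B=\lfloor R/q\rfloor,\qquad G=\lfloor\varepsilon M^{2/3}\rfloor\ge1 .$$
These quantities are $\mathcal F_{2N}$-measurable, and
$$q\mid\ell,\qquad q\le2N,\qquad1\le B\le N,\qquad N\le R\le4NB .$$

For an interval $I$ of integers, let $\operatorname{osc}(I)=\max_{s,t\in I}\|Z_t-Z_s\|$. For an integer $D\ge1$, the *$D$-blocks* are the intervals $[2N+jD,\,2N+(j+1)D]\cap[0,T]$ with $j\ge0$ and $2N+jD<T$. Let $\Omega_D^2$ be the sum of $\operatorname{osc}(I)^2$ over the $D$-blocks.

Put $b=u_0(X_0)$. Let $\mathcal G$ be the event that $b\ne0$ and
$$|u_k(x)-e(k\alpha)u_0(x)|\le\varepsilon|b|\qquad(0\le k\le4N,\ \ x\in\{X_0,X_T\}),\tag{11}$$
$$Y\le\varepsilon|b|,\tag{12}$$
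$$\max\{\operatorname{osc}([0,T]),\ \Omega_1,\ \Omega_q,\ \Omega_B,\ \Omega_{BG}\}\le\varepsilon|b|/\sqrt K.\tag{13}$$

**LEMMA 3.3.** *We have $\mathbb E[|b|^2\mathbf 1_{\mathcal G^c}]\lesssim\varepsilon$.*

PROOF. For a random variable $U\ge0$ and a constant $a>0$, we have $\mathbb E[|b|^2\mathbf 1_{U>a|b|}]\le a^{-2}\mathbb EU^2$. So it suffices to bound second moments.

By (8) and stationarity, the maximum of the left side of (11) has second moment $\lesssim M^{-2}\le\varepsilon^4$. By (9) and Doob's inequality, applied conditionally on $\mathcal F_{2N}$ for the blocks, the left side of (13) has second moment $\lesssim\varepsilon^3/K$.

For (12), let $Y_s=\sup_{j\ge1}\|Z_{s+j}-Z_s\|/(1/N+j/T)$. Doob's inequality on dyadic ranges gives
$$\mathbb EY_s^2\le N^2\sum_{i\ge0}4^{1-i}\,\mathbb E\max_{j\le2^iT/N}\|Z_{s+j}-Z_s\|^2\lesssim\frac{N\varepsilon^3}K\le\varepsilon^3 .$$
For at least $N+1$ times $s\in[0,2N]$, the point $X_s$ is visited again by time $2N$. Each such $s$ satisfies $Y\le Y_s$. Thus $Y^2\le N^{-1}\sum_{s\le2N}Y_s^2$, and $\mathbb EY^2\lesssim\varepsilon^3$. $\square$

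The next section proves the following pathwise statement.

**PROPOSITION 3.4.** *On $\mathcal G$, we have $|u_0(X_T)-e(T\theta)b|\le|b|/10$.*

It implies Proposition 3.1. Indeed, $e(T\theta)b$ is $\mathcal F_{2N}$-measurable and has $\mathbb L^2$ norm one. By the Markov property and Lemma 3.3,
$$\|P^{T-2N}u_0\|\ge\operatorname{Re}\mathbb E\big[\,\overline{e(T\theta)b}\;u_0(X_T)\big]\ge\tfrac9{10}\mathbb E[|b|^2\mathbf 1_{\mathcal G}]-\mathbb E[|b|^2\mathbf 1_{\mathcal G^c}]^{1/2}>\tfrac12 .$$
Hence $\tau>T-2N$.

## 4. Persistence of the frequency.

To prove Proposition 3.4, we fix a trajectory in $\mathcal G$. We show that its phase is preserved as long as the forecasts stay close to periodic sequences, and then that moving away from these sequences would require more than $N$ points.

Dividing the $u_k$ and $Z$ by $|b|$, we may assume $|b|=1$, since only (10)–(13) will be used. Put
$$h=\min(m,1000R)\ge1000N,\qquad\kappa=10^{-6}h/R\le10^{-3}.$$
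Since $R\le2N^2$, we have $\kappa\gtrsim\min(M/N,1)\ge K^{-1/2}$. So (13) gives
$$\operatorname{osc}([0,T])\le\min(\varepsilon,\kappa/400).\tag{14}$$

Let $\mathcal P$ be the set of complex sequences $p=(p_k)_{k\in\mathbb Z}$ having a period in $q\mathbb Z\cap[1,2N]$. Let $\widehat p$ be the mean value of the periodic sequence $e(-k\theta)p_k$. The shifted sequence $p^{(j)}=(p_{k+j})_k$ belongs to $\mathcal P$, and $\widehat{p^{(j)}}=e(j\theta)\widehat p$. For $x\in S$, define
$$d(x,p)=\max_{|k|\le2h}\Big\{\min(|u_k(x)-p_k|,\kappa)-\frac\kappa h(|k|-h)_+\Big\}\in[0,\kappa].$$
Note that
$$d(x,p)<\kappa\quad\Longrightarrow\quad|u_k(x)-p_k|\le d(x,p)\ \text{ for }|k|\le h.\tag{15}$$
We follow two functionals along the trajectory:
$$y(x)=\min_{p\in\mathcal P}d(x,p),$$
$$W_t(x)=\min\big\{|e(-t\theta)\widehat p-b|+2d(x,p):\ p\in\mathcal P,\ d(x,p)\le\kappa/2\big\}.$$
The second is defined when $y(x)\le\kappa/2$. The minima are attained, by (15) and because $\mathcal P$ is a finite union of finite-dimensional spaces.

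**LEMMA 4.1.** *For $p\in\mathcal P$ and $s,t\in[0,T]$,*
$$|d(X_t,p^{(t-s)})-d(X_s,p)|\le\|Z_t-Z_s\|+\kappa|t-s|/h,\tag{16}$$
*and $|y(X_t)-y(X_s)|$ obeys the same bound. Moreover, if $p,p'\in\mathcal P$ satisfy $d(x,p),d(x,p')<\kappa$, then*
$$|\widehat p-\widehat{p'}|\le d(x,p)+d(x,p').\tag{17}$$

PROOF. By symmetry, it suffices for (16) to bound $d(X_t,p^{(t-s)})$ from above. Let $k$ attain the maximum in its definition. If $|k+t-s|\le2h$, use (10) to compare this term with the term of index $k+t-s$ in $d(X_s,p)$. Otherwise $|k|>2h-|t-s|$, and the term is at most $\kappa|t-s|/h$. This proves (16). The bound for $y$ follows, as $\mathcal P$ is invariant under shifts.

Let $l,l'\in q\mathbb Z\cap[1,2N]$ be periods of $p$ and $p'$. Then
$$\widehat p-\widehat{p'}=\frac1{ll'}\sum_{i=0}^{l-1}\sum_{j=0}^{l'-1}e(-(i+j)\theta)\,(p_{i+j}-p'_{i+j}).$$
Since $4N\le h$, (17) follows from (15). $\square$

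Both functionals are small at time $2N$.

**LEMMA 4.2.** *We have $N|\alpha-\theta|\lesssim\varepsilon$, $\ y(X_{2N})\le\kappa/100$ and $W_{2N}(X_{2N})\le10^{-3}$.*

PROOF. Let $x=X_{s_0}=X_{s_0+\ell}$. By (10) and (12),
$$|u_{k+\ell}(x)-u_k(x)|\le\varepsilon(1/N+\ell/T)\le2\varepsilon\ell/R .$$
Let $p\in\mathcal P$ be the $\ell$-periodic sequence equal to $u_k(x)$ for $0\le k<\ell$. Then
$$|u_k(x)-p_k|\le2\varepsilon(|k|+2N)/R\qquad(|k|\le2h).\tag{18}$$
Thus $d(x,p)\lesssim\varepsilon\kappa$. By (14) and (16),
$$d(X_{2N},p^{(2N-s_0)})\le O(\varepsilon\kappa)+\kappa/400+\kappa/500\le\kappa/100,$$
which is the bound on $y$.

Combining (18), (10), (14) and (11), we get
$$p_k=e((k+s_0)\alpha)b+O(\varepsilon)\qquad(0\le k\le2N).$$
As $p$ is $\ell$-periodic and $\ell\theta\in\mathbb Z$, it follows that $\operatorname{dist}(j\ell(\alpha-\theta),\mathbb Z)\lesssim\varepsilon$ for $1\le j\le2N/\ell$. Since $|\ell(\alpha-\theta)|\le1/2$, induction on $j$ shows that the nearest integer is always $0$. The largest $j$ satisfies $j\ell>N$, so $N|\alpha-\theta|\lesssim\varepsilon$.

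Consequently $\widehat p=e(s_0\theta)b+O(\varepsilon)$. Testing with $p^{(2N-s_0)}$ gives $W_{2N}(X_{2N})\le O(\varepsilon)+\kappa/50\le10^{-3}$. $\square$

Let $\sigma$ be the first $t\in[2N,T]$ with $y(X_t)>\kappa/10$, and put $\sigma=T+1$ if there is none. Until this time the phase is preserved.

**LEMMA 4.3.** *For $2N\le t<\sigma$, we have $W_t(X_t)\le1/100$.*

PROOF. Let $2N\le s\le t<\sigma$ with $t-s\le q$. Let $p$ attain $W_s(X_s)$ and let $p'$ attain $y(X_s)$. By minimality and (17),
$$2d(X_s,p)\le2y(X_s)+|\widehat p-\widehat{p'}|\le3y(X_s)+d(X_s,p).$$
So $d(X_s,p)\le3\kappa/10$. By (14) and (16), $p^{(t-s)}$ is admissible in the definition of $W_t(X_t)$, and
$$W_t(X_t)\le W_s(X_s)+2\|Z_t-Z_s\|+2\kappa q/h.\tag{19}$$

The function $W_t$ depends only on $t$ modulo $q$. Along the times $t=2N+jq<\sigma$, the sequence $W_t(X_t)$ therefore takes at most $N$ values. Its running maximum increases at most $\min(N,T/q)=R/q$ times, and each increase is bounded by means of (19). By the Cauchy–Schwarz inequality and (13), this maximum is at most
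$$10^{-3}+2\sqrt N\,\Omega_q+2\kappa R/h\le10^{-3}+2\varepsilon+2\cdot10^{-6}.$$
One more application of (19), which adds at most $\kappa/100$, covers the intermediate times. $\square$

The next lemma shows that, when $y$ is not too small, a block with little oscillation must visit many points.

**LEMMA 4.4.** *Let $I=[t,t+B]\subset[2N,\sigma)$, and assume that $y(X_s)\ge\kappa/50$ for all $s\in I$. Then*
$$\operatorname{card}\{X_s:s\in I\}\gtrsim\frac B{1+N\operatorname{osc}(I)}.$$

PROOF. Write $w=\operatorname{osc}(I)$, and let a point $x$ be visited at the times $t_1<\dots<t_\nu$ of $I$. It suffices to show that $\nu\lesssim1+Nw$. For each difference $j=t_i-t_1\in[0,B]$, (10) gives
$$|u_{k+j}(x)-u_k(x)|\le w\qquad(|k|,\,|k+j|\le4m).\tag{20}$$

Let $p$ attain $W_{t_1}(x)$. Then $|\widehat p|\ge0.99$ by Lemma 4.3, and $|u_k(x)-p_k|\le\kappa/2$ for $|k|\le h$. Choose a period $H\in q\mathbb Z\cap[h/4,h/2]$ of $p$, and put
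$$U_j=\frac1H\sum_{k=j}^{j+H-1}e(-k\theta)u_k(x).$$
The contribution of $p$ to $U_j$ is $\widehat p$, whatever $j$ is. Hence
$$|U_0|\ge1/2,\qquad|U_j-U_0|\le j\kappa/H\le4B\kappa/h\le1/q .$$
By (20), we also have $|e(j\theta)U_j-U_0|\le w$. Since $|e(z)-1|\ge4\operatorname{dist}(z,\mathbb Z)$, these bounds give
$$2\operatorname{dist}(j\theta,\mathbb Z)\le w+1/q .$$
This distance is either zero or at least $1/q$. In both cases $\operatorname{dist}(j\theta,\mathbb Z)\le w$.

If $w\ge1/q$, this leaves at most $3qw$ classes modulo $q$ for $j$. Each class has at most $3N/q$ elements in $[0,N]$, so $\nu\le9Nw$.

If $w<1/q$, all the differences are multiples of $q$. Assume $\nu\ge2$, and take $j=t_\nu-t_1\ge(\nu-1)q$. The $j$-periodic sequence equal to $u_k(x)$ for $0\le k<j$ belongs to $\mathcal P$. By (20),
$$\kappa/50\le y(x)\le3hw/j .$$
Therefore $(\nu-1)q\lesssim Rw\le qNw$. $\square$

It remains to count points.

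**LEMMA 4.5.** *We have $\sigma=T+1$.*

PROOF. Assume $\sigma\le T$, and let $1\le D\le h/200$. For a $D$-block $I$, let $J(I)$ be the smallest closed interval containing the values $y(X_t)$, $t\in I$. By Lemma 4.1 and (14), its length is at most
$$\kappa D/h+\operatorname{osc}(I)\le\kappa/100 .$$
Consecutive blocks share an endpoint. So the intervals $J(I)$ of the blocks starting before $\sigma$ cover $[\kappa/100,\kappa/10]$.

Extract from them a minimal cover of $[3\kappa/100,8\kappa/100]$, say with $r$ members. Each member lies in $[\kappa/50,9\kappa/100]$. Its block thus avoids $\sigma$, lies in $[2N,\sigma)$ and has full length $D$. Summing the lengths of the members gives $\kappa/20\le r\kappa D/h+\sqrt r\,\Omega_D$, whence
$$r\ge\min\Big(\frac h{40D},\ \frac{\kappa^2}{1600\,\Omega_D^2}\Big).\tag{21}$$
Order the members by their left endpoints. By minimality, those of odd rank are pairwise disjoint. Since $y$ is a function on $S$, the corresponding $\lceil r/2\rceil$ blocks *visit pairwise disjoint subsets of $S$*.

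Suppose first that $h=1000R$, so that $\kappa=10^{-3}$. Take $D=1$. By (13), (21) and $K\ge N$, we get $r\ge25N$ for small $\varepsilon$. This is impossible, as $S$ has at most $N$ points.

Suppose now that $h=m$. Take $D=BG\le\varepsilon n\le h/200$. From $R\le4NB$ we get $\kappa\gtrsim M/B$. From (13) we get
$$\Omega_B^2,\ \Omega_{BG}^2\le\varepsilon^2M^{5/3}/N^2.$$
So (21) yields
$$r\gtrsim\min\Big(\frac{NM^{1/3}}{\varepsilon B},\ \frac{N^2M^{1/3}}{\varepsilon^2B^2}\Big)=\frac{NM^{1/3}}{\varepsilon B},$$
and in particular $Gr\gtrsim M$.

Each of the $\lceil r/2\rceil$ selected blocks is a union of $G$ consecutive $B$-blocks. In the $i$th one, keep a $B$-block of smallest oscillation $w_i$. Then $G\sum_iw_i^2\le\Omega_B^2$, so at least half of the kept blocks satisfy
$$N^2w_i^2\lesssim\frac{M^{5/3}}{Gr}\lesssim M^{2/3}.$$
By Lemma 4.4, each of these visits $\gtrsim BM^{-1/3}$ points. The visited sets are disjoint, so
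$$N\gtrsim rBM^{-1/3}\gtrsim N/\varepsilon .$$
This is a contradiction for small $\varepsilon$. $\square$

PROOF OF PROPOSITION 3.4. Let $p$ attain $W_T(X_T)$, and put $z=u_0(X_T)$. By Lemmas 4.3 and 4.5, $|\widehat p-e(T\theta)b|\le1/100$. By (15), (11) and Lemma 4.2,
$$|e(-k\theta)p_k-z|\le\kappa/2+O(\varepsilon)(1+|z|)\qquad(0\le k<2N).$$
Averaging over a period gives the same bound for $|\widehat p-z|$. As $\kappa\le10^{-3}$, we obtain $|z-e(T\theta)b|\le1/10$ for small $\varepsilon$. $\square$

This completes the proof of Theorem 1.1.

PROOF OF COROLLARY 1.2. By (1) and the definition of $\tau$, we have $3/(4\tau)\le\gamma_{\rm ps}\le3/\tau$. If $\tau\le n$, then $\gamma_{{\rm ps},n}\ge3/(4\tau)$. Otherwise Theorem 1.1(b) gives $\gamma_{{\rm ps},n}\ge\lambda_n/n\gtrsim1/(K\tau)$. This proves the upper bound.

For $k\le n$, submultiplicativity gives $1-\lambda_n\le\exp(-n\lambda_k/(2k))$. Hence
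$$\lambda_n\le1/2\quad\Longrightarrow\quad\gamma_{{\rm ps},n}\le4\lambda_n/n,\tag{22}$$
and the lower bound follows from Theorem 1.1(a). $\square$

**REMARK 4.6.** (a) By (22), the example built for $n=N$ also gives a loss of order at least $N^2$ in (1) for every $n<N$. For $n<C_0N$ we have proved only lower bounds, and we have not tried to optimize $C_0$.

(b) Let $\tau_a=\inf\{t:a(P^t)\ge1/2\}$ be the relaxation time in Dobrushin's sense, as in [9]. The two displayed inequalities of Theorem 1.1 remain true with $\tau_a$ in place of $\tau$, under the same hypotheses and with other constants. Indeed $\tau\le8\tau_a$ by (3), and the upper bounds on $\tau$ in Section 2 were obtained from Dobrushin's coefficient.
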